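# Sifting Solves Smoothed Linear Programs Exactly in Few Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sifting solves a linear program (LP) with $m$ rows and $n\gg m$ columns by alternating between small working problems and passes over the columns. Worst-case bounds on the number of passes needed for an exact solution grow polynomially with $m$. We show that noise in the objective removes this growth for every constraint matrix, even when the variables have upper bounds. Suppose that the objective coefficients carry independent Laplace or Gaussian noise of size $\sigma$, the right-hand side carries inverse-polynomial noise, and the data satisfy the usual boundedness conditions of online LP. Then a sifting method, stabilized by an online learning algorithm, finds the exact optimum in $\tilde O(\sigma^{-2/3})$ passes with working sets of $\tilde O(m^2)$ columns. We prove a matching lower bound, up to logarithmic factors, for all algorithms with $\sqrt n$ bits of memory.

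## 1 Introduction

When an LP has far more columns than rows, reading the columns is a main cost of solving it. Sifting [6] reads them only to price them, and optimizes over a small working set.

Gao, Ge, Sun and Ye [14] proposed to assist sifting with online LP algorithms [20]. They showed that an online algorithm run on $K$ copies of each variable has optimality gap and constraint violation $\tilde O(\sqrt{mn/K})$. They then used its output to choose the first working set and to stabilize the dual iterates. On many of their test instances, two copies were enough to find most of the optimal basis. Their theory does not reach this second use: its accuracy is polynomial in $K$, and it bounds neither the working set nor the number of sifting rounds. This leaves a question:

<p align="center"><i>Can a few passes and a small working set provably give the exact optimum?</i></p>

We determine the number of passes, up to logarithmic factors, in a smoothed model. The constraint matrix is never perturbed, so it may be sparse, rank deficient or arbitrarily ill conditioned. The governing parameter is
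$$\kappa=\bar aR/\sigma,$$
where $\bar a$ bounds the matrix entries, $R$ bounds the $\ell_1$ norm of an optimal dual solution, and $\sigma$ is the noise level. Under the boundedness conditions of [14], $\bar aR$ is a constant.

**Pass Complexity of Linear Programming.** Clarkson's algorithm [9] is a form of sifting with $O(m\log n)$ rounds and working sets of $O(m^2)$ columns; see [1] for its streaming version. It relies on an optimal solution having at most $m$ nonzeros, which fails when variables have upper bounds. Interior point methods take $\tilde O(\sqrt m\log(1/\varepsilon))$ passes [22]. This bound has been extended to capacitated flows, and in the real-number model to general upper bounds [29]. Bounds with no polynomial dependence on the dimension are instead polynomial in $1/\varepsilon$ [26]. For matrix games, the best one is $\tilde O(\varepsilon^{-2/3})$ matrix-vector products [16], which is optimal for deterministic methods in that model [18].

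**Smoothed Analysis.** Following Spielman and Teng [28], smoothed analyses of the simplex method perturb the whole matrix and obtain pivot bounds polynomial in the dimension [3, 11]. Models that leave the matrix intact appear in [2, 4]. Our noise condition is log-Lipschitz continuity of the density, as used in [11].

**Contributions.**

- We prove that sifting finds the exact optimum of a smoothed LP with bounded variables in $\tilde O(\kappa^{2/3})$ passes. At a constant noise level this is polylogarithmic. Working sets have $\tilde O(m^2)$ columns, and the last one has $O(m\log n)$.
- The main new step is structural. Near every dual point, the piecewise linear dual objective has a small model whose error is proportional to the optimality gap. No curvature or error bound is assumed.
- We prove that $\tilde\Omega(\kappa^{2/3})$ passes are necessary for every randomized algorithm with $\sqrt n$ bits of memory.

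**Table 1.** Pass bounds. The lower bound in the last row is for limited memory.

| Work | Instances | Output | Passes |
|---|---|---|---|
| [14] | bounded data | error $\tilde O(\sqrt{mn/K})$ | $K$ |
| [9, 1] | no upper bounds | exact | $O(m\log n)$ |
| [22, 29] | worst case | accuracy $\varepsilon$ | $\tilde O(\sqrt m\log\frac1\varepsilon)$ |
| [16] | matrix games | accuracy $\varepsilon$ | $\tilde O(\varepsilon^{-2/3})$ |
| Theorem 1 | noisy $c$ | accuracy $\varepsilon$ | $\tilde O(\kappa^{2/3}\log^2\frac1\varepsilon)$ |
| Theorems 2, 3 | noisy $c$ and $b$ | exact | $\tilde\Theta(\kappa^{2/3})$ |

**Other Related Work.** Keeping the columns with small reduced costs and aggregating the rest is the preprocessing idea of Portnoy and Koenker [27]. Its analysis, like the dual convergence theory of online LP [21], assumes statistical regularity of the matrix.

Our sampling uses sensitivities [12], estimated by the uniform sampling argument of [10]. Related scores for robust losses appear in [24]. Sparsifying a residual problem to reach high accuracy is done for $\ell_p$ regression with $p>1$ in [15], where the loss itself supplies curvature.

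Trust regions and convex combinations are classical dual stabilizers [23, 30, 5]. The exponent $2/3$ for acceleration with a ball optimization oracle is due to Carmon et al. [7], with a non-Euclidean version in [8]. Our outer loop is a short variant of that idea, in the style of accelerated level methods [19], that needs only LP solves.

**Outline of the Paper.** Section 2 fixes the model. Section 3 develops the algorithm, Section 4 applies it to exact solving, and Section 5 gives lower bounds. All proofs are in the appendix.

## 2 Problem Setup and Assumptions

**Notations.** We write $[u]_+=\max\{u,0\}$, and $\mathbb I\{\cdot\}$ for an indicator. The notation $\tilde O$ hides logarithmic factors. We assume $n\ge\max\{m,8\}$ and put
$$J=\lceil\log_2n\rceil,\qquad V=C_0\,m\ln n,$$
where $C_0$ is a sufficiently large absolute constant. Constants are not optimized.

### 2.1 Linear Programming and Duality

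For a matrix $A$ with columns $a_1,\dots,a_n\in\mathbb R^m$, consider
$$\mathrm{OPT}=\max\{\langle c,x\rangle:\ Ax\le b,\ 0\le x\le \mathbf 1\}.\tag{1}$$
Let $r_j(y)=c_j-\langle a_j,y\rangle$ be the reduced cost of column $j$. If (1) is feasible, then $\mathrm{OPT}=\min_{y\ge0}D(y)$, where
$$D(y)=\langle b,y\rangle+\sum_{j=1}^n[r_j(y)]_+ .$$

### 2.2 Assumptions

Call a density $f$ on $\mathbb R$ *$\sigma$-smooth* if $f(u)\le e^{|u-u'|/\sigma}f(u')$ for all $u,u'$. The matrix $A$ is fixed.

- **A1.** $\|a_j\|_\infty\le\bar a$ for all $j$. The LP is feasible, and some dual optimum $y^*$ lies in $Y=\{y\ge0:\|y\|_1\le R\}$.
- **A2.** The $c_j$ are independent, and each has a $\sigma$-smooth density.
- **A3** (only for exact solving). The $b_i$ are independent of each other and of $c$, and each has a $\sigma_b$-smooth density.

The algorithm is given the positive numbers $\bar a,R,\sigma,\sigma_b$, but not the densities. The second sentence of A1 is a condition on the realized data. A failure probability below bounds the probability that this condition holds and the algorithm fails.

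Decreasing $\sigma$ preserves A2, so we may assume $\kappa=\bar aR/\sigma\ge1$. The algorithm replaces $b_i$ by $\min\{b_i,2n\bar a\}$, which changes neither the feasible set nor the dual optima. Feasibility gives $b_i\ge-n\bar a$, so $D$ then varies by at most $G=6n\bar aR$ on $Y$.

**Remark 1.** Suppose that $b_i\ge n\underline d>0$ and $|c_j|\le\bar c$, as in [14]. Then $n\underline d\|y^*\|_1\le D(y^*)\le D(0)\le n\bar c$, so $R=\bar c/\underline d$ is valid.

**Remark 2.** A2 holds for arbitrary nominal coefficients plus Laplace or logistic noise of scale $\sigma$. Gaussian noise of standard deviation $s$ is covered with $\sigma=s/(2\sqrt{\ln n})$. Indeed, continuing its log-density linearly beyond $2s\sqrt{\ln n}$ changes each law by $O(n^{-2})$ in total variation, which adds $O(1/n)$ to the failure probability.

### 2.3 Performance Measure

A pass reads the pairs $(a_j,c_j)$ once, in an arbitrary order. Our algorithm uses real arithmetic and solves its working LPs exactly. It describes its output $\hat x$ by a dual vector and a short list of exceptional coordinates. As in [14], approximate solutions are measured by
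$$\rho(\hat x)=\mathrm{OPT}-\langle c,\hat x\rangle,\qquad v(\hat x)=\|[A\hat x-b]_+\|_2 .$$

## 3 Fast Sifting for Smoothed LPs

We first minimize $D$ over a trust region
$$\mathcal K(q)=\{y\in Y:\|y-q\|_1\le\Delta\},\qquad \Delta=\frac{\sigma}{2\bar a},\quad q\in Y.$$
Within such a region each reduced cost varies by at most $\sigma$. An online learner will then choose the centers $q$.

### 3.1 Local Structure of the Dual

Fix an *anchor* $z\in\mathcal K=\mathcal K(q)$ and let $x^z_j=\mathbb I\{r_j(z)>0\}$. Then
$$D(y)=\phi_z(y)+\sum_j\ell_j(y),\qquad \phi_z(y)=\langle c,x^z\rangle+\langle b-Ax^z,y\rangle,$$
where
$$\ell_j(y)=\big[(2x_j^z-1)\langle a_j,y-z\rangle-|r_j(z)|\big]_+ .\tag{2}$$
One pass computes the affine part $\phi_z$ exactly. We will sample the terms $\ell_j$ and measure the error against the second difference
$$E_z(y)=D(y)+D(z)-2D\Big(\frac{y+z}2\Big)=\sum_j\min\{\ell_j(y),|r_j(z)|\}.\tag{3}$$
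The last equality follows from $[u-r]_+-[u-2r]_+=\min\{[u-r]_+,r\}$ for $r\ge0$. With $\operatorname{gap}(y)=D(y)-\min_{\mathcal K}D$, we have
$$E_z(y)\le\operatorname{gap}(y)+\operatorname{gap}(z)\qquad(y\in\mathcal K).\tag{4}$$

Without noise, many columns could change sign just next to $z$. They would contribute much to $\sum_j\ell_j$ and almost nothing to $E_z$. Noise forces other columns to change sign further along the segment. To state this, define
$$\begin{aligned}N(\lambda,t)&=\#\{j:|\langle a_j,h\rangle|\ge\lambda,\ |r_j(z)|\le t\},\\ N'(\lambda)&=\#\{j:|\langle a_j,h\rangle|\ge\lambda,\ \lambda/4\le \operatorname{sign}(\langle a_j,h\rangle)\,r_j(z)\le\lambda/2\}.\end{aligned}$$

**Lemma 1.** *Under A2, with probability at least $1-1/n$, the following hold simultaneously for all $z,h\in\mathbb R^m$ and $\lambda,t\in(0,\sigma]$:*

1. *At most $V$ columns have $|r_j(z)|\le\sigma/n$.*
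2. *$N(\lambda,t)\le72\,(t/\lambda)\,(2N'(\lambda)+V)+V$.*

We call an instance with these properties *regular*. The rest of this section uses A2 only through regularity.

Let $t_k=2^{-k}\sigma$. Define the *core* and the *bands* of the anchor by
$$\mathcal C_z=\{j:|r_j(z)|\le t_J\},\qquad B_k=\{j:a_j\ne0,\ t_k/2<|r_j(z)|\le t_k\}\quad(0\le k<J).$$
On a regular instance $|\mathcal C_z|\le V$. Any column outside the core and the bands has $\ell_j=0$ on $\mathcal K$. For $j\in B_k$, define the truncated leverage score
$$s_j=\sup_{h:\ \langle a_j,h\rangle\ne0}\ \frac{\langle a_j,h\rangle^2}{\sum_{i\in B_k}\min\{\langle a_i,h\rangle^2,\langle a_j,h\rangle^2\}}\in[1/n,1].$$
Call $j$ *light* if $s_j\le1/(600V)$.

**Lemma 2.** *On a regular instance, for all $y,z\in\mathcal K$, every light column satisfies $\ell_j(y)\le2400\,s_jE_z(y)$. Moreover, for every $k$,*
$$\sum_{j\in B_k\text{ light}}\ell_j(y)\le2400\,E_z(y).$$

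**Remark 3.** The bound does not involve the number of columns in a band, which may be of order $n$. It also holds at every anchor, so anchors may be chosen adaptively.

### 3.2 Working Sets by Variable Duplication

Say that a positive semidefinite matrix $H$ *exposes* column $j$ if $\langle a_j,h\rangle^2>h^\top Hh$ for some $h$. Equivalently, $a_j\notin\operatorname{range}(H)$ or $a_j^\top H^\dagger a_j>1$. Let $C_1=24000^2$.

> **Algorithm 1: One sifting round in $\mathcal K$**
>
> **Input:** anchor $z\in\mathcal K$.
>
> 1. *First pass.* For each band and each rate $\pi\in\{2^{-1},\dots,2^{-(J+2)}\}$, draw $2J$ independent samples. Each sample contains each column of the band independently with probability $\pi$. Keep only its Gram matrix $\sum a_ia_i^\top$.
> 2. *Second pass.* For a band column $j$, let $\hat s_j$ be $8$ times the largest rate at which a matrix of its band exposes $j$, or $0$ if there is none. Set $p_j=\min\{1,C_1JV\hat s_j\}$. Set $p_j=1$ on the core and $p_j=0$ on all remaining columns. Put each $j$ in the working set $\mathcal W$ independently with probability $p_j$.
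> 3. Find a minimizer $\hat y$ over $\mathcal K$ of $M(y)=\phi_z(y)+\sum_{j\in\mathcal W}\ell_j(y)/p_j$.
> 4. *Third pass.* Return whichever of $z,\hat y$ has the smaller value of $D$.
>
> If $|\mathcal W|$ exceeds $C_2m^2J^5$, for a suitable absolute constant $C_2$, stop and return $z$.

Step 3 is an LP. In primal terms, the columns outside $\mathcal W$ are fixed at $x^z$, and column $j\in\mathcal W$ may move as far as $1/p_j$ copies of it could. This is variable duplication with a different multiplicity for each column.

**Lemma 3.** *On a regular instance, with probability at least $1/2$, Algorithm 1 does not stop early and*
$$|M(y)-D(y)|\le E_z(y)/5\qquad\text{for all }y\in\mathcal K.$$
*In that event, $\operatorname{gap}(\hat y)\le\operatorname{gap}(z)/2$.*

The gap never increases. By a Chernoff bound, $O(\log(G/\eta)+\log(1/p))$ rounds therefore give $\operatorname{gap}(z)\le\eta$ with probability at least $1-p$. The core alone then certifies near-optimality in the trust region.

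**Lemma 4.** *Let $D_z(y)=\phi_z(y)+\sum_{j\in\mathcal C_z}\ell_j(y)$. Then $D_z\le D$ everywhere. If $\operatorname{gap}(z)\le\eta$, then $D_z(y)\ge D(z)-2n\eta$ for all $y\in\mathcal K$.*

### 3.3 Dual Stabilization by Online Learning

Each trust region is centered at a convex combination of the incumbent $w$ and a prediction $\xi$ of $y^*$. The prediction comes from the exponentiated gradient algorithm [17]. Each local solve either improves the incumbent or gives the learner a direction with a large margin. Set
$$\tau=(\kappa^2\ln3m)^{-1/3}\le1,\qquad\mu=\frac1{2\kappa\tau}.$$

> **Algorithm 2: Sifting with online stabilization**
>
> **Input:** tolerance $\delta$. Set $w=0$ and $g=G$. While $g>\delta$, run the following phase.
>
> 1. Set $\theta=D(w)-g/2$. Let $\nu$ be the uniform distribution on $\{0,1,\dots,m\}$.
> 2. Repeat until $D(w)\le\theta+g/4$ or the phase has had more than $8/\tau$ null steps:
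>    - Put $\xi=R(\nu_1,\dots,\nu_m)$, $q=(1-\tau)w+\tau\xi$ and $\beta=(1-\tau)D(w)+\tau\theta$.
>    - Iterate Algorithm 1 in $\mathcal K(q)$, starting at $q$, to obtain $z$ with gap at most $\eta=\tau g/(16n)$.
>    - *Serious step.* If $D(z)\le\beta+\tau g/8$, set $w=z$.
>    - *Null step.* Otherwise find $u\in[-1,1]^m$ such that $\langle u,y-q\rangle\ge\Delta$ for all $y\in Y$ with $D_z(y)\le\beta$. Set $u_0=0$, multiply each $\nu_i$ by $e^{\mu u_i}$, and normalize $\nu$.
> 3. Replace $g$ by $3g/4$.
>
> **Output:** $w$.

**Lemma 5.** *Assume A1 and that every local solve attains its tolerance. Then the vector $u$ exists and is found by an LP on the core of $z$. Each phase has $O(1/\tau)$ steps, and the output satisfies $D(w)-\mathrm{OPT}\le\delta$.*

The *core LP* of $w$ is (1) with $x_j$ fixed at $x^w_j$ for all $j\notin\mathcal C_w$.

**Theorem 1.** *Assume A1 and A2, and let $\varepsilon\in(0,1)$. Run Algorithm 2 with $\delta=\varepsilon\sigma/(2n^2)$, and solve the core LP of its output with right-hand side $b+(\varepsilon\bar a/n)\mathbf 1$. With failure probability at most $2/n$, we have $D(w)-\mathrm{OPT}\le\delta$, and the solution $\hat x$ satisfies*
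$$\rho(\hat x)\le\varepsilon\bar aR,\qquad v(\hat x)\le\varepsilon\bar a .$$
*The number of passes, and of working LPs, is*
$$O\big(\kappa^{2/3}\,\log^{1/3}(3m)\,\log^2(n\kappa/\varepsilon)\big).$$
*Every working set has $O(m^2\log^5n)$ columns, and the algorithm stores $O(m^3\log^5n)$ numbers.*

**Remark 4.** A pass costs $\tilde O(n+\sum_j\operatorname{nnz}(a_j)^2+m^3)$ arithmetic operations. Unlike the online methods of [14], the algorithm uses $m\times m$ matrices and an LP solver.

## 4 Application: Exact Sifting for Linear Programs

An accurate dual solution determines every variable outside the core up to a small error. To remove that error, it suffices that no fractional coordinate of the optimum be extremely close to a bound. Call $x$ *$\gamma$-separated* if all its coordinates lie in $\{0,1\}\cup[\gamma,1-\gamma]$. The next lemma is in the spirit of the perturbation estimates of [2, 4].

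**Lemma 6.** *Assume A2, A3 and $\|a_j\|_\infty\le\bar a$. The probability that (1) is feasible and has no $\gamma$-separated optimal solution is at most $2m\gamma(1+m\bar a/\sigma_b)$.*

**Theorem 2.** *Assume A1 to A3. Put $\gamma=[2mn(1+m\bar a/\sigma_b)]^{-1}$. Run Algorithm 2 with $\delta=\gamma\sigma/(2n^2)$, and solve the core LP of its output. With failure probability at most $3/n$, the result is an exact optimal solution of (1). The number of passes is*
$$O\Big(\kappa^{2/3}\,\log^{1/3}(3m)\,\log^2\big(n\kappa(1+\bar a/\sigma_b)\big)\Big).$$
*Working sets and memory are as in Theorem 1, and the final core has $O(m\log n)$ columns.*

**Remark 5.** The noise in $b$ enters only through a logarithm, so $\sigma_b=\bar a\,n^{-10}$ is enough. For $\kappa=O(1)$ the number of passes is then $O(\log^{7/3}n)$. Up to logarithmic factors, it stays below $\sqrt m$ whenever $\kappa\le m^{3/4}$.

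## 5 Lower Bounds

We now allow any randomized algorithm with unlimited computation. It reads the columns in a given order and keeps at most $\sqrt n$ bits between consecutive columns. It only has to estimate OPT.

**Theorem 3.** *For every sufficiently large integer $T$ and every integer $N\ge T^8$, there is a family of nominal instances with $m=\Theta(T^4\log N)$, $n=\Theta(TN)$ and $\bar a=1$ that has the following properties. Add independent Laplace noise of scale $\sigma=\sigma_b=\Theta(T^{-3/2}/\log n)$ to $c$ and $b$.*

1. *With probability $1-O(n^{-2})$, we have $|c_j|\le2$ and $b_i\ge n/3$ for all $i,j$. In that case A1 holds with $R=6$.*
2. *Any algorithm that estimates OPT within $\sigma_b$ with probability at least $3/4$ on every member of the family makes at least $T/2=\Omega((\kappa/\log n)^{2/3})$ passes.*

Taking $N$ to be a large fixed power of $T$ makes $\sqrt n$ exceed any given polynomial in $m$. So no amount of memory polynomial in $m$ improves the exponent $2/3$.

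The same construction shows that the smoothness in A2 cannot be replaced by a bound on the density.

**Proposition 1.** *There are instances with $\bar a=1$, $|c_j|\le2$ and $b$ as in Theorem 3, in which the $c_j$ are independent and uniform on intervals of length one, and on which estimating OPT in the same sense takes $\Omega((m/\log n)^{1/4})$ passes.*

## 6 Conclusions

For smoothed LPs with bounded variables, exact solution with small memory takes $\tilde\Theta(\kappa^{2/3})$ passes. The upper bound gives provable roles to three devices combined heuristically in [14]: duplication builds the working problem, stabilization keeps that problem accurate, and online learning reduces the number of rounds.

Our analysis concerns a new sifting scheme and does not cover the implementation tested in [14]. It remains open whether working sets of $\tilde O(m)$ columns suffice throughout, and whether the lower bound persists for randomly ordered columns.

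# Appendix

Appendix A collects known tools. Appendices B, C and D prove the results of Sections 3, 4 and 5.

## A Auxiliary Results

**Sign patterns.** A family of $M$ affine functions on $\mathbb R^k$ has at most $(2M+1)^k$ sign patterns.

**Concentration.** Let $X$ be a sum of independent indicators with mean $\bar X$, and let $\omega>0$. Markov's inequality for $e^{X}$ and $e^{-X}$ gives
$$\Pr[X\ge2\bar X+\omega]\le e^{-\omega},\qquad\Pr[X\le\bar X/2-\omega]\le e^{-\omega}.\tag{5}$$
For $\alpha\in(0,1]$, Bernstein's inequality gives
$$\Pr\big[|X-\bar X|>\alpha\bar X+2\omega/\alpha\big]\le2e^{-\omega}.\tag{6}$$

**Pointer chasing** ([13], improving [25]). Alice holds $f_A:[N]\to[N]$ and Bob holds $f_B:[N]\to[N]$. Let $f_i=f_A$ for odd $i$ and $f_i=f_B$ for even $i$. Put $u_0=1$ and $u_i=f_i(u_{i-1})$. Any public-coin protocol with at most $T-1$ messages that finds the parity of $u_T$ with error at most $1/3$ communicates at least $\Omega(N/T)-O(T\log N)$ bits.

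## B Proof of Results in Section 3

### B.1 Proof of Lemma 1

Each count in the lemma has the form $X=\sum_j\mathbb I\{c_j\in I_j\}$. The set $I_j$ is empty or is an interval with endpoints among
$$\langle a_j,z\rangle\pm t,\qquad\langle a_j,z\rangle\pm\lambda/4,\qquad\langle a_j,z\rangle\pm\lambda/2 .$$
For $N$ and $N'$, the applicable case is determined by the signs of $\langle a_j,h\rangle\pm\lambda$.

For each $j$, partition $\mathbb R$ into $n$ intervals of probability $1/n$ under the law of $c_j$. Round $I_j$ outward and inward to unions of these cells. Either rounding changes $\mathbb EX$ by at most $2$.

The rounded intervals are determined by the signs of $O(n^2)$ fixed affine functions of $(z,h,\lambda,t)\in\mathbb R^{2m+2}$. They therefore form a deterministic family of $n^{O(m)}$ tuples. Apply (5) with $\omega=(V-4)/2$ and take a union bound. For large $C_0$, with probability at least $1-1/n$, all the counts satisfy
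$$X\le2\,\mathbb EX+4+\omega,\qquad\mathbb EX\le2X+V.\tag{7}$$

A $\sigma$-smooth density satisfies $1\ge f(u)\int e^{-|s|/\sigma}ds=2\sigma f(u)$. The count in part 1 thus has mean at most $1$. By (7) it is at most $6+\omega\le V$.

For part 2, consider a column with $|\langle a_j,h\rangle|\ge\lambda$. Its intervals for $N$ and $N'$ have lengths $2t$ and $\lambda/4$. Each point of one is within $3\sigma/2$ of each point of the other. Hence
$$\mathbb EN(\lambda,t)\le8e^{3/2}(t/\lambda)\,\mathbb EN'(\lambda)\le36(t/\lambda)\,\mathbb EN'(\lambda).$$
Combining this with both inequalities in (7) proves part 2. ∎

### B.2 Proof of Lemma 2

Fix a band $B_k$. Write $t=t_k$, $h=y-z$, $E=E_z(y)$, and
$$Q(\Lambda)=\sum_{i\in B_k}\min\{\langle a_i,h\rangle^2,\Lambda^2\}.$$

We first bound $\int N'$. Suppose column $j$ is counted in $N'(\lambda)$. Then $\lambda\in[2|r_j(z)|,4|r_j(z)|]$, an interval of length $2|r_j(z)|$. Also $\langle a_j,h\rangle$ has the sign of $r_j(z)$ and magnitude at least $2|r_j(z)|$. By (2), $\ell_j(y)\ge|r_j(z)|$, so the column contributes exactly $|r_j(z)|$ to (3). It follows that
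$$\int_0^\sigma N'(\lambda)\,d\lambda\le2E.$$

For $t/2\le\Lambda\le\sigma$, regularity now gives
$$\begin{aligned}Q(\Lambda)&\le\int_0^\Lambda2\lambda N(\lambda,t)\,d\lambda\\&\le288t\int_0^\Lambda N'(\lambda)\,d\lambda+144t\Lambda V+\Lambda^2V\\&\le600tE+300V\Lambda^2 .\end{aligned}\tag{8}$$

Let $j\in B_k$ be light with $\ell_j(y)>0$, and put $\Lambda_j=|\langle a_j,h\rangle|$. By (2) and the definition of $\mathcal K$, we have $t/2<\Lambda_j\le\sigma$. Thus
$$\ell_j(y)\le\Lambda_j\le2\Lambda_j^2/t.\tag{9}$$
By the definition of $s_j$,
$$\Lambda_j^2\le s_jQ(\Lambda_j)\le Q(\Lambda_j)/(600V).$$
The last term of (8) at $\Lambda=\Lambda_j$ is therefore at most $Q(\Lambda_j)/2$, and so $Q(\Lambda_j)\le1200tE$. With (9), this gives $\ell_j(y)\le2s_jQ(\Lambda_j)/t\le2400s_jE$.

For the sum, let $\Lambda$ be the largest $\Lambda_j$ among light columns of $B_k$ with $\ell_j(y)>0$. If there is no such column, the sum is zero. Otherwise none of these columns is truncated in $Q(\Lambda)$. By (9), their terms $\ell_j(y)$ sum to at most $2Q(\Lambda)/t\le2400E$. ∎

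### B.3 Proof of Lemma 3

**The scores are overestimated.** Fix $j\in B_k$. Since $s_j\in[1/n,1]$, some rate $\pi$ of Algorithm 1 lies in $(s_j/8,s_j/4]$. Choose $h$ with
$$\langle a_j,h\rangle=1,\qquad\sum_{i\in B_k}\min\{\langle a_i,h\rangle^2,1\}\le2/s_j.$$
Over a sample of rate $\pi$, this truncated sum has mean at most $1/2$. It is therefore less than $1$ with probability at least $1/2$. In that case no sampled term is truncated, so $h^\top Hh<1$ and $j$ is exposed.

There are $2J$ independent samples at this rate, so $\Pr[\hat s_j<s_j]\le n^{-2}$. With probability at least $1-1/n$, we have $\hat s_j\ge s_j$ for all band columns.

**The working set is small.** Let $S$ be one sample of rate $\pi$, with Gram matrix $H$. Let $\mathcal E_j$ be the event that the Gram matrix of $S\setminus\{j\}$ exposes $j$. This event holds whenever $H$ exposes $j$, and it is independent of the event $j\in S$.

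If $j\in S$ and $\mathcal E_j$ holds, then $a_j^\top H^\dagger a_j>1/2$. These leverage scores sum to at most $m$ over $S$, so there are at most $2m$ such columns. Taking expectations gives $\pi\sum_j\Pr[\mathcal E_j]\le2m$.

Summing over the $O(J^3)$ samples gives $\mathbb E\sum_j\hat s_j=O(mJ^3)$. Hence
$$\mathbb E|\mathcal W|\le V+O(mJ^4V)=O(m^2J^5).$$
For large $C_2$, Markov's inequality bounds the probability of an early stop by $1/10$.

**The model is accurate.** Condition on a first pass for which $\hat s_j\ge s_j$ for all band columns. Let $U$ be the set of band columns with $p_j<1$. Only these columns contribute to $M-D$ on $\mathcal K$. Each has $1>p_j\ge C_1JVs_j$, so each is light. For $y\in\mathcal K$ and $E=E_z(y)$, Lemma 2 gives
$$\sum_{j\in U}\ell_j(y)\le2400JE,\qquad\frac{\ell_j(y)}{p_j}\le\Theta:=\frac{2400E}{C_1JV}\quad(j\in U).$$

For $s\ge0$, let $I(y,s)=\{j\in U:\ell_j(y)>sp_j\}$. By (2), membership is decided by the sign of an affine function of $(y,s)$, so there are $n^{O(m)}$ such sets. Apply (6) with $\omega=V/2$ and $\alpha=1/(J\sqrt{C_1})$. With probability at least $1-1/n$, all these sets $I$ satisfy
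$$\Big|\,|\mathcal W\cap I|-\sum_{j\in I}p_j\Big|\le\alpha\sum_{j\in I}p_j+V/\alpha .$$

Integrate over $s\in[0,\Theta]$. The two terms inside the absolute value integrate to $\sum_{j\in\mathcal W\cap U}\ell_j(y)/p_j$ and $\sum_{j\in U}\ell_j(y)$. We obtain
$$|M(y)-D(y)|\le2400\,\alpha JE+\Theta V/\alpha=4800E/\sqrt{C_1}=E/5 .$$
The total failure probability is at most $2/n+1/10<1/2$.

**The gap is halved.** Let $\bar y$ minimize $D$ on $\mathcal K$. From $M(\hat y)\le M(\bar y)$ and (4),
$$\operatorname{gap}(\hat y)\le\frac{E_z(\hat y)+E_z(\bar y)}5\le\frac{\operatorname{gap}(\hat y)+2\operatorname{gap}(z)}5 .$$
Rearranging gives $\operatorname{gap}(\hat y)\le\operatorname{gap}(z)/2$. ∎

### B.4 Proof of Lemma 4

The first claim holds because every $\ell_j$ is nonnegative.

For $y\in\mathcal K$, put $y'=z+2^{-J}(y-z)\in\mathcal K$. Then $|\langle a_j,y'-z\rangle|\le t_J$ for all $j$, so $\ell_j(y')=0$ outside the core. Since $D_z$ is convex and $D_z(z)=D(z)$,
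$$D(z)-\eta\le D(y')=D_z(y')\le D(z)+2^{-J}\big(D_z(y)-D(z)\big).$$
The second claim follows from $2^J\le2n$. ∎

### B.5 Proof of Lemma 5

**Existence of $u$.** In a null step, $D(z)>\beta+2n\eta$. By Lemma 4, the polytope $P=\{y\in Y:D_z(y)\le\beta\}$ does not meet $\mathcal K(q)$. If $P$ is empty, take $u=0$. Otherwise the minimax theorem gives
$$\max_{u\in[-1,1]^m}\ \min_{y\in P}\ \langle u,y-q\rangle=\min_{y\in P}\|y-q\|_1>\Delta .$$
A maximizer is obtained from the dual of the LP on the right, which has $O(m+|\mathcal C_z|)$ variables and constraints.

**Length of a phase.** While the inner loop runs, $D(w)-\theta>g/4$. A serious step therefore lowers $D(w)$ by at least
$$\tau(D(w)-\theta)-\tau g/8\ge\tau g/8.$$
The loop ends once $D(w)$ has dropped by $g/4$. So a phase has at most $2/\tau+1$ serious steps and at most $8/\tau+1$ null steps.

**Many null steps imply $\mathrm{OPT}>\theta$.** Suppose that $\mathrm{OPT}\le\theta$, and consider a null step. The point $y^\circ=(1-\tau)w+\tau y^*\in Y$ satisfies $D_z(y^\circ)\le D(y^\circ)\le\beta$ by convexity. Since $y^\circ-q=\tau(y^*-\xi)$, we get
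$$\langle u,y^*-\xi\rangle\ge\Delta/\tau=R\mu .$$

Let $\nu^*=(1-\|y^*\|_1/R,\ y^*/R)$, a distribution on $\{0,\dots,m\}$. The last inequality reads $\langle u,\nu^*-\nu\rangle\ge\mu$. By Hoeffding's lemma, the update lowers $\mathrm{KL}(\nu^*\|\nu)$ by
$$\mu\langle u,\nu^*\rangle-\ln\sum_i\nu_ie^{\mu u_i}\ \ge\ \mu\langle u,\nu^*-\nu\rangle-\mu^2/2\ \ge\ \mu^2/2 .$$
This divergence is nonnegative, is initially at most $\ln(m+1)$, and is unchanged by serious steps. The number of null steps is thus at most
$$2\ln(m+1)/\mu^2=8\kappa^2\tau^2\ln(m+1)\le8/\tau .$$

**The invariant.** We claim that $D(w)-\mathrm{OPT}\le g$ between phases. This holds initially by the definition of $G$. If a phase ends with $D(w)\le\theta+g/4$, then $D(w)$ has dropped by at least $g/4$. If it ends with more than $8/\tau$ null steps, then $\mathrm{OPT}>\theta\ge D(w)-g/2$. In both cases $D(w)-\mathrm{OPT}\le3g/4$. ∎

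### B.6 Proof of Theorem 1

Condition on regularity, which fails with probability at most $1/n$. Let $L=\log(n\kappa/\varepsilon)$.

Since $G/\delta=12n^3\kappa/\varepsilon$, there are $O(L)$ phases and hence $O(L/\tau)$ local solves. Each has tolerance $\eta\ge\tau\delta/(16n)$, so $\log(G/\eta)=O(L)$. Give each solve a sufficiently large multiple of $L$ rounds. By Lemma 3 and a union bound, all solves succeed with probability at least $1-1/n$.

A round takes three passes, and collecting a core takes one more. The total is $O(L^2/\tau)$ passes. The algorithm stores $O(J^3)$ Gram matrices and $O(m^2J^5)$ columns.

By Lemma 5, $D(w)-\mathrm{OPT}\le\delta$. For every optimal $x^*$,
$$D(w)-\mathrm{OPT}=\langle w,b-Ax^*\rangle+\sum_j|r_j(w)|\,|x_j^w-x_j^*| ,$$
and every term on the right is nonnegative. Outside the core, $|r_j(w)|>\sigma/(2n)$. Hence
$$\sum_{j\notin\mathcal C_w}|x_j^w-x_j^*|\le2n\delta/\sigma=\varepsilon/n.\tag{10}$$

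Let $x'$ equal $x^*$ on the core and $x^w$ elsewhere. By (10), $\|A(x'-x^*)\|_\infty\le\varepsilon\bar a/n$, so $x'$ is feasible for the relaxed core LP. Since $r_j(w)(x'_j-x^*_j)\ge0$ for every $j$,
$$\langle c,x'-x^*\rangle=\sum_jr_j(w)(x_j'-x_j^*)+\langle w,A(x'-x^*)\rangle\ge-\varepsilon\bar aR/n .$$
Thus $\rho(\hat x)\le\varepsilon\bar aR$. Finally, $v(\hat x)\le\sqrt m\,\varepsilon\bar a/n\le\varepsilon\bar a$. ∎

## C Proof of Results in Section 4

### C.1 Proof of Lemma 6

Add slack variables, so that the constraint matrix is $[A\ \ I]$. For a basis $\mathcal B$, let $y_{\mathcal B}$ be its dual vector.

Almost surely, all nonbasic reduced costs of all bases are nonzero. For a structural column $j\notin\mathcal B$, this holds because $c_j$ has a density and is independent of $y_{\mathcal B}$. For a nonbasic slack, the expansion of its unit vector in the basis must use a structural column. Its reduced cost is therefore a nonzero linear function of $c$. Fix such a $c$. The primal optimum is then unique for every feasible $b$.

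For each basis with $y_{\mathcal B}\ge0$, set the nonbasic structural variables to $\mathbb I\{r_j(y_{\mathcal B})>0\}$ and the nonbasic slacks to zero. The basic variables are then an invertible affine function of $b$. Let $\Omega_{\mathcal B}$ be the set of $b$ for which they lie strictly between their bounds.

For $b\in\Omega_{\mathcal B}$, this basic solution is the unique optimum, and it determines $\mathcal B$. So the sets $\Omega_{\mathcal B}$ are disjoint. Every feasible $b$ has an optimal basis, so they cover the feasible $b$ up to a set of measure zero.

Fix a structural $j\in\mathcal B$. Condition on $b\in\Omega_{\mathcal B}$ and on the other basic variables. Then $x_j$ ranges over $(0,1)$, and changing it moves $b$ along $a_j$. By A3, the logarithm of its conditional density $f$ is $\Lambda$-Lipschitz, with $\Lambda=m\bar a/\sigma_b$. For every $u\in(0,1)$,
$$1\ge f(u)\int_0^1e^{-\Lambda|s-u|}ds\ge f(u)\,\frac{1-e^{-\Lambda}}\Lambda\ge\frac{f(u)}{1+\Lambda}.$$
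Hence $x_j\notin[\gamma,1-\gamma]$ with conditional probability at most $2\gamma(1+\Lambda)$. Take a union bound over the at most $m$ structural basic variables, and sum over the disjoint sets $\Omega_{\mathcal B}$. ∎

### C.2 Proof of Theorem 2

Apply the proof of Theorem 1 with $\varepsilon=\gamma$. This gives the stated resource bounds, and (10) fails with probability at most $2/n$. By Lemma 6, except with a further probability $1/n$, there is a $\gamma$-separated optimum $x^*$.

For $j\notin\mathcal C_w$, (10) gives $|x_j^*-x_j^w|\le\gamma/n<\gamma$. Since $x^w_j\in\{0,1\}$, separation forces $x_j^*=x_j^w$. Thus $x^*$ is feasible for the core LP. That LP is a restriction of (1), so each of its optimal solutions is optimal for (1). Lemma 1 gives $|\mathcal C_w|\le V$. ∎

## D Proof of Results in Section 5

### D.1 Proof of Theorem 3

**The instances.** Take an instance of pointer chasing, and put
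$$\lambda=\frac1{4\sqrt T},\qquad\zeta=\frac\lambda{100T}.$$
Call the pairs $(i,u)$ with $0\le i\le T$ and $u\in[N]$ *vertices*. By Hoeffding's inequality and a union bound, for some $d=\Theta(T^4\log N)$ there are vectors $\psi_{i,u}\in\{\pm1\}^d$ whose pairwise inner products have magnitude at most $d/(200T^2)$. Fix them independently of $f_A$ and $f_B$.

Let $m=2d$. For each entry of the following table, create the column $(\alpha,-\alpha)$.

| Column | $\alpha$ | Nominal objective coefficient |
|---|---|---|
| source | $-\psi_{0,1}/2$ | $\lambda/4$ |
| edge, for $1\le i\le T$ and $u\in[N]$ | $(\psi_{i-1,u}-\psi_{i,f_i(u)})/2$ | $-2\zeta$ |
| sink, for odd $u\in[N]$ | $\psi_{T,u}/2$ | $-2\zeta$ |

Let $n_0$ be the number of these columns. Add $n_0$ *filler* columns equal to $\mathbf 1$, each with nominal coefficient $1$. Thus $n=2n_0$. The nominal right-hand side is $n_0\mathbf 1$.

Set $\sigma=\sigma_b=\zeta/(3\ln n)$. With probability at least $1-2n^{-2}$, all noise terms have magnitude at most $\zeta$. We work on this event. It gives part 1, by Remark 1, and $\kappa=6/\sigma=\Theta(T^{3/2}\log n)$. Let $F$ be the sum of the realized coefficients of the fillers.

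**Case 1: $u_T$ is odd.** Take the source, the $T$ edges of the path $(i,u_i)_{i=0}^T$, and the sink at $u_T$. Their columns sum to zero. Set their variables to $1$. Set one filler to $1-\zeta$, the other fillers to $1$, and all remaining variables to $0$. This solution is feasible, so
$$\mathrm{OPT}\ge F-2\zeta+(\lambda/4-\zeta)-3\zeta(T+1)\ge F+16T\zeta .$$

**Case 2: $u_T$ is even.** Put
$$y^\circ=-\frac\lambda d\sum_{i=0}^T\psi_{i,u_i},\qquad y=([y^\circ]_+,[-y^\circ]_+)\ge0 .$$
Near-orthogonality gives $\|\sum_i\psi_{i,u_i}\|_2^2\le4Td$. Therefore
$$\|y\|_1=\|y^\circ\|_1\le\sqrt d\,\|y^\circ\|_2\le2\lambda\sqrt T=1/2.$$
It also gives, for every vertex,
$$\big|\langle\psi_{i,u},y^\circ\rangle+\lambda\,\mathbb I\{u=u_i\}\big|\le\frac{\lambda(T+1)}{200T^2}\le\zeta .$$
The column $(\alpha,-\alpha)$ has price $\langle\alpha,y^\circ\rangle$ at $y$. We check each type of column.

- An edge whose tail is on the path has its head on the path. So every edge has price at least $-\zeta$, which is at least its realized coefficient.
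- Every sink is off the path. Its price is at least $-\zeta/2$, which also exceeds its realized coefficient.
- The source has price at least $(\lambda-\zeta)/2\ge\lambda/4+\zeta$.
- Every filler has reduced cost $c_j-\|y\|_1>0$.

Only fillers have positive reduced cost. Hence
$$\mathrm{OPT}\le D(y)=\langle b,y\rangle+F-n_0\|y\|_1\le F+\zeta/2 .$$

**The reduction.** Given $F$, an estimate of OPT within $\sigma_b\le\zeta$ distinguishes the two cases. Place the edges with odd $i$ first in the stream and give them to Alice. Give all other columns to Bob. The players draw the noise with public coins, so both know $b$ and $F$.

They simulate a $p$-pass algorithm by exchanging its memory. Including the answer, this takes at most $2p$ messages of at most $\sqrt n$ bits each. The error is at most $1/4+2n^{-2}\le1/3$.

If $p<T/2$, the protocol has at most $T-1$ messages. The pointer chasing bound then gives
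$$T\sqrt n\ge\Omega(N/T)-O(T\log N).\tag{11}$$
This is false for large $T$, because $n=\Theta(TN)$ and $N\ge T^8$. ∎

### D.2 Proof of Proposition 1

Replace each of the $n_0$ source, edge and sink columns by $\lceil\ln(100n_0)/(2\zeta)\rceil$ copies. If the nominal coefficient was $c'$, draw the coefficient of each copy uniformly from $[c'+\zeta-1,\ c'+\zeta]$. No copy exceeds $c'+\zeta$. With probability at least $0.99$, every original column has a copy with coefficient at least $c'-\zeta$.

Use as many fillers as there are copies in total, with coefficients uniform on $[1,2]$. With $n$ the new number of columns, let $b$ be $(n/2)\mathbf 1$ plus Laplace noise of scale $\sigma_b=\zeta/(3\ln n)$.

Case 1 of D.1 holds using the best copy of each column, and Case 2 is unchanged. The error of the protocol is still at most $1/3$. Now $n=O(T^{5/2}N\log N)$, so (11) is again false for $N\ge T^8$ and large $T$. At least $T/2=\Omega((m/\log n)^{1/4})$ passes are therefore required. ∎
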